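\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\YY}{{\mathcal Y}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A Wronskian proof of flatness and steering\\ for a single qubit gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The propagator of a resonantly driven qubit, in the rotating wave
approximation, obeys a two-input system on $SU(2)$. We give a short
proof of the flatness theorem of Pereira da Silva and Rouchon: above
each $C^2$ output curve with nowhere vanishing velocity lie exactly
four trajectories, all explicit. The proof rests on the remark that
the dynamics only requires a Wronskian to be real. We also prove
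their steering law for every gate other than the identity, after
correcting one misprinted coefficient.
\end{abstract}

\section{Introduction}

In the interaction frame and within the rotating wave approximation,
a qubit driven at resonance obeys
\begin{equation}\label{pauli:eq}
 \imath\dot U=(u_1\sigma_1+u_2\sigma_2)\,U,\qquad U(0)=I_2 ,
\end{equation}
where $U\in SU(2)$ and the real controls $u_1,u_2$ are the quadratures
of the field. To generate a gate $\bar U$ in time $T$ is to find a
smooth control, zero at both ends, for which $U(T)=\bar U$. Three
consecutive pulses, one for each Euler angle, will do. Pereira da
Silva and Rouchon~\cite{PR} gave an explicit single pulse instead.
They obtained it by showing that~\eqref{pauli:eq} is differentially
flat~\cite{FLMR}: state and controls can be recovered, with no
integration, from a regular curve on a two-dimensional homogeneous
space. Their proof eliminates the controls from a quaternion equation
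by two-sided multiplications, reduces the outcome to a quartic, solves
it, and substitutes the roots back.

This note dispenses with the elimination. We write the state as a pair
of complex numbers $(a,b)$, using the first control direction as the
imaginary unit. The output is then $b/a$, and the dynamics says that
$a\dot b-b\dot a$ is real. Multiplying $(a,b)$ by a phase preserves
the output and multiplies this Wronskian by the square of the phase.
Existence, uniqueness and the formulae for the controls are all read
from this rule.

The ingredients have a history. Normalizing the lift of a curve in the
projective line by its Wronskian is classical~\cite[Ch.~1]{OT}. The
constraint is written in real coordinates in~\cite[Prop.~3.2]{CCM}.
Da Costa, Castelano and de Lima~\cite[Eq.~(9)]{CCL} express the field
as a Wronskian and construct other explicit pulses for arbitrary
gates. They work in the eigenbasis of $\sigma_3$, where the constraint
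bears on a Hermitian product and is solved by integration. With our
choice of imaginary unit it bears on the Wronskian and becomes
algebraic.

Two other routes to flatness are known. Nihtil\"a~\cite{N} uses local
angle coordinates. Collon and Rudolph~\cite{CR} treat the corresponding
system on $SO(3)$ through the moving frame and geodesic curvature of a
spherical curve, a geometry that Arnold~\cite{A} had related to
quaternions. To reach the statement of~\cite{PR} from there, one must
still pass to the double cover and express frame and curvature through
an arbitrary lift. The Wronskian gives that statement directly.

Section~\ref{flat:sec} proves the flatness theorem and
section~\ref{plan:sec} the steering theorem; both are numbered as
in~\cite{PR}. Section~\ref{concl:sec} comments on detuning.
Appendix~A fixes the notation, and appendix~B shows that the
correction made in the steering theorem is necessary. No result from
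the references is used in the proofs.

\section{The flat output and the Wronskian}\label{flat:sec}

On the group $\HH_1$ of unit quaternions (appendix~A), the
equation in~\eqref{pauli:eq} becomes
\begin{equation}\label{dyn:eq}
 \dot q=(u_1e_1+u_2e_2)\,q .
\end{equation}
A \emph{trajectory} is a $C^1$ curve in $\HH_1$ that
satisfies~\eqref{dyn:eq} for some real functions $u_1,u_2$.

Put $i=e_1$ and identify $\CC$ with $\RR+\RR e_1$, so that $ie_2=e_3$
and $e_2c=c^\ast e_2$ for $c\in\CC$. Write $q=a+be_2$ with $a,b\in\CC$
and $|a|^2+|b|^2=1$. The output of~\cite{PR} is the orbit of $q$ under
left multiplication by $\exp(\RR e_1)$, that is, the pair $(a,b)$ up
to a common phase. So the orbit space is the Riemann sphere
$\YY=\CC\cup\{\infty\}$, and the output is the Hopf map $h(q)=b/a$.

For any $C^1$ curve $q$ in $\HH_1$,
\begin{equation}\label{VW:eq}
\begin{gathered}
 \dot q\,q^\ast=(\dot a+\dot be_2)(a^\ast-be_2)=V(q)+W(q)\,e_2,\\
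 V(q)=a^\ast\dot a+b^\ast\dot b,\qquad W(q)=a\dot b-b\dot a .
\end{gathered}
\end{equation}
Here $V(q)$ is purely imaginary, since $|a|^2+|b|^2$ is constant. Hence
\begin{equation}\label{real:eq}
 q\text{ is a trajectory}\iff W(q)\text{ is real,}
\end{equation}
and the controls are then given by $iu_1=V(q)$, $u_2=W(q)$.
If $c(t)$ is a $C^1$ complex function of modulus one, the product rule
gives
\begin{equation}\label{scale:eq}
 V(cq)=V(q)+c^\ast\dot c,\qquad W(cq)=c^2\,W(q).
\end{equation}
The quotient rule gives $W(q)=a^2\frac{d}{dt}(b/a)$ where $a\ne0$ and
$W(q)=-b^2\frac{d}{dt}(a/b)$ where $b\neq0$. Thus $W(q)$ vanishes
exactly where the velocity of $h(q)$ does.

Now let $Y:[0,T]\to\HH_1$ be a $C^2$ curve whose output $y=h(Y)$ has
nowhere vanishing velocity. Write
$\dot YY^\ast=\omega_1e_1+\omega_2e_2+\omega_3e_3$ and
$z=\omega_2-i\omega_3$, so that $V(Y)=i\omega_1$ and
$W(Y)=z^\ast\neq0$. Then $z=|z|e^{i\theta}$, where $\theta$ is a
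suitable primitive of $\im(\dot z/z)$. The $C^1$ curves with output
$y$ are the curves $q=c\,e^{i\theta/2}Y$, with $c$ a $C^1$ complex
function of modulus one. By~\eqref{scale:eq},
\begin{equation}\label{key:eq}
 W(q)=c^2e^{i\theta}z^\ast=c^2|z| .
\end{equation}
This is real if and only if $c$ takes its values in $\{1,i,-1,-i\}$,
which by continuity means that $c$ is a constant $i^n$. In that case
$u_2=(-1)^n|z|$, and $u_1=\omega_1+\dot\theta/2$ by~\eqref{scale:eq}.
This completes the proof of the flatness theorem.

\begin{thm}\label{flat:thm}
Let $T>0$ and let $y:[0,T]\to\YY$ be a $C^2$ curve with
$\dot y(t)\ne0$ for all $t$. Let $Y:[0,T]\to\HH_1$ be any $C^m$ curve,
$2\le m\le\infty$, with $h(Y)=y$, and write
$\dot YY^\ast=\omega_1e_1+\omega_2e_2+\omega_3e_3$. Then
$z=\omega_2-i\omega_3$ has no zero and admits a $C^{m-1}$ argument
$\theta$. For any such $\theta$, the trajectories of~\eqref{dyn:eq}
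with $h(q)=y$ are exactly the following four, where $n=0,1,2,3$:
\begin{equation}\label{flat:eq}
\left\{
\begin{aligned}
 q&=(e_1)^n\exp\Big(\frac{\theta}{2}\,e_1\Big)\,Y,\\
 u_1&=\omega_1+\frac{\omega_3\dot\omega_2-\omega_2\dot\omega_3}
                    {2(\omega_2^2+\omega_3^2)},\\
 u_2&=(-1)^n\sqrt{\omega_2^2+\omega_3^2}.
\end{aligned}
\right.
\end{equation}
\end{thm}

Where $y\neq\infty$ one may take $Y=(1+ye_2)/\sqrt{1+|y|^2}$, for
which $W(Y)=\dot y/(1+|y|^2)$. Then~\eqref{flat:eq} expresses
everything through $y,\dot y,\ddot y$:
\begin{gather*}
 q=i^n\sqrt{\frac{|\dot y|}{\dot y}}\;\frac{1+ye_2}{\sqrt{1+|y|^2}},\\
 u_1=\im\left(\frac{y^\ast\dot y}{1+|y|^2}-\frac{\ddot y}{2\dot y}\right),
 \qquad u_2=\frac{(-1)^n|\dot y|}{1+|y|^2},
\end{gather*}
with a continuous choice of the complex square root. Near $\infty$,
use $Y=(y^{-1}+e_2)/\sqrt{1+|y|^{-2}}$ instead. Hence $h$ is a flat
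output. It is compatible with right translations, because
$q\mapsto qg$ is $\CC$-linear in $(a,b)$ and so acts on $b/a$ by a
M\"obius transformation.

\section{Motion planning}\label{plan:sec}

We turn to the pulse of~\cite{PR}. Its design, the use of symmetries
and the observation that $\alpha'>0$ all come from that paper. Here
the verification reduces to~\eqref{VW:eq} and a closed formula for
$\theta$, which replaces the discussion of winding.

Let $\bar q=\bar q_0+\bar q_1e_1+\bar q_2e_2+\bar q_3e_3\in\HH_1$ with
$\bar q\ne1$; the identity is reached by $u=0$. Put
$\rho=\sqrt{\bar q_1^2+\bar q_2^2}$. Polar and spherical coordinates
provide $\bar\eta\in[0,2\pi)$, $\bar\alpha\in(0,\pi]$ and
$\bar\beta\in[-\frac\pi2,\frac\pi2]$ with
\begin{equation}\label{angles:eq}
\begin{aligned}
 (\bar q_1,\bar q_2)&=\rho\,(\sin\bar\eta,\cos\bar\eta),\\
 (\bar q_0,\rho,\bar q_3)&=(\cos\bar\alpha,\ \sin\bar\alpha\cos\bar\beta,\
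   \sin\bar\alpha\sin\bar\beta).
\end{aligned}
\end{equation}
Let $\bar\lambda=-\bar\alpha/2$ if
$\frac\pi4\le\bar\alpha\le\frac{3\pi}4$, and
$\bar\lambda=\pi/4-\bar\alpha/2$ if not. Let $\alpha(s)$ and $\beta(s)$
be the polynomials of degree at most three such that
\begin{equation}\label{hermite:eq}
 \alpha=\bar\lambda+s\bar\alpha,\quad
 \alpha'=\bar\alpha\cos\bar\beta,\quad
 \beta=\bar\beta,\quad
 \beta'=-\frac{\bar\alpha\sin\bar\beta}{\sin\alpha\cos\alpha}
 \qquad\text{at }s=0,1 ,
\end{equation}
where a prime denotes $d/ds$. The denominators are nonzero: at the
endpoints, $\sin2\alpha$ equals $\mp\sin\bar\alpha$ for the first value
of $\bar\lambda$ and $\cos\bar\alpha$ for the second.

Take $Y=\cos\alpha+e^{i\beta}\sin\alpha\;e_2$ on $[0,1]$.
Formula~\eqref{VW:eq}, with $a=\cos\alpha$ and
$b=e^{i\beta}\sin\alpha$, gives
\begin{equation}\label{omega:eq}
 \omega_1=\beta'\sin^2\alpha,\qquad
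 \omega_2-i\omega_3=e^{-i\beta}w,\qquad
 w=\alpha'-i\beta'\sin\alpha\cos\alpha .
\end{equation}
By~\eqref{hermite:eq}, $w(0)=w(1)=\bar\alpha e^{i\bar\beta}$. The
polynomial $\alpha'$ is determined by its end values and its integral
$\bar\alpha$, so
\[
 \re w=\alpha'=\bar\alpha\big(\cos\bar\beta+6s(1-s)(1-\cos\bar\beta)\big)>0
 \qquad(0<s<1).
\]
Thus $w$ avoids $(-\infty,0]$ throughout $[0,1]$. With $\Arg$ the
principal argument,
\[
 \theta=\Arg w-\beta
\]
is therefore a smooth argument of $z=e^{-i\beta}w\neq0$, and
$\theta(0)=\theta(1)=0$. By theorem~\ref{flat:thm},
$p=e^{i\theta/2}Y$ satisfies $p'=(v_1e_1+v_2e_2)p$ with the real
analytic controls
\begin{equation}\label{v:eq}
 v_1=\omega_1+\frac{\omega_3\omega_2'-\omega_2\omega_3'}
                   {2(\omega_2^2+\omega_3^2)},\qquad
 v_2=\sqrt{\omega_2^2+\omega_3^2}.
\end{equation}
Its endpoints are those of $Y$. Setting $\nu=e^{i\bar\beta}e_2$, so
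that $\nu^2=-1$, they are $p(0)=\exp(\bar\lambda\nu)$ and
$p(1)=\exp((\bar\lambda+\bar\alpha)\nu)$.

Finally, let $r=\exp(-\bar\eta e_3/2)$. The map $x\mapsto rxr^\ast$
fixes $1$ and $e_3$, and
\[
 re_1r^\ast=\cos\bar\eta\,e_1-\sin\bar\eta\,e_2,\qquad
 re_2r^\ast=\sin\bar\eta\,e_1+\cos\bar\eta\,e_2 .
\]
By~\eqref{angles:eq} it sends $\exp(\bar\alpha\nu)$ to $\bar q$. So, for
a $C^k$ increasing bijection $\varsigma:[0,T]\to[0,1]$ with $k\geq1$,
the curve
\[
 q(t)=r\,p(\varsigma(t))\,p(0)^\ast\,r^\ast
\]
runs from $1$ to $\bar q$ and satisfies
$\dot q=\dot\varsigma\;r(v_1e_1+v_2e_2)r^\ast\,q$. This is~\eqref{dyn:eq}
with the control~\eqref{steer:eq} below. For $1\le n\le k$, every term
in the derivative of order $n-1$ of that control contains one of
$\dot\varsigma,\dots,\varsigma^{(n)}$ as a factor. The steering theorem
follows.

\begin{thm}\label{steer:thm}
Let $T>0$ and $\bar q\in\HH_1\setminus\{1\}$, and define
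$\omega_1,\omega_2,\omega_3$ by~\eqref{angles:eq}--\eqref{omega:eq}.
Then $\omega_2$ and $\omega_3$ have no common zero in $[0,1]$. For
every $C^k$ increasing bijection $\varsigma:[0,T]\to[0,1]$, $k\ge1$,
the control
\begin{equation}\label{steer:eq}
 \begin{pmatrix}u_1(t)\\u_2(t)\end{pmatrix}
 =\dot\varsigma(t)
 \begin{pmatrix}\cos\bar\eta&\sin\bar\eta\\
               -\sin\bar\eta&\cos\bar\eta\end{pmatrix}
 \begin{pmatrix}v_1(\varsigma(t))\\v_2(\varsigma(t))\end{pmatrix},
\end{equation}
with $v_1,v_2$ as in~\eqref{v:eq}, is of class $C^{k-1}$ and
drives~\eqref{dyn:eq} from $q(0)=1$ to $q(T)=\bar q$. If the
derivatives of $\varsigma$ of orders $1,\dots,k$ vanish at $0$ and $T$,
then so do $u$ and its derivatives up to order $k-1$.
\end{thm}

For instance, $\varsigma=3(t/T)^2-2(t/T)^3$ yields a real analytic pulse
with $u(0)=u(T)=0$.

The arXiv text of~\cite{PR} states this theorem with
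$\omega_1=(1-2\cos^2\alpha)\beta'$. The factor $2$ is a misprint: the
definition of $\omega_1$ through $Y'Y^\ast$, used there as here, gives
$(1-\cos^2\alpha)\beta'$. With the printed value the statement is false
(appendix~B).

\section{Concluding remarks}\label{concl:sec}

The system is flat because $\dot c$ is absent from the second identity
in~\eqref{scale:eq}. The same reason covers the detuned system
\[
 \dot q=(u_1e_1+u_2e_2+\Delta e_3)\,q,\qquad \Delta\in\RR,
\]
whose flatness is noted in~\cite{PR}. Condition~\eqref{real:eq} becomes
$\im W(q)=\Delta$, and~\eqref{key:eq} gives at once
\[
 u_2=\pm\sqrt{|z|^2-\Delta^2},\qquad c^2=\frac{u_2+i\Delta}{|z|}.
\]
So there are again exactly four trajectories above $y$ if
$|z|>|\Delta|$ on $[0,T]$, and there is none if $|z|<|\Delta|$
somewhere. We make no steering claim for $\Delta\ne0$, where time can
no longer be rescaled freely.

\appendix

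\noindent\emph{A -- Quaternion notation}

From the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ form
$e_j=-\imath\sigma_j$. The scalar $\imath$ is distinct from the
quaternion $i=e_1$ of section~\ref{flat:sec}. The $e_j$ anticommute,
have square $-1$, and satisfy $e_1e_2=e_3$. A quaternion is a real
combination $q=q_0+q_1e_1+q_2e_2+q_3e_3$, and its conjugate $q^\ast$ is
obtained by changing the signs of $q_1,q_2,q_3$. The group
$\HH_1=\{q:qq^\ast=1\}$ is $SU(2)$. For $\nu^2=-1$ and $\phi\in\RR$, one
has $\exp(\phi\nu)=\cos\phi+\nu\sin\phi$.

\medskip
\noindent\emph{B -- The correction of $\omega_1$ is necessary}

This part is not used in the proofs above. The printed value of
$\omega_1$ adds $-\beta'\cos^2\alpha$ to $v_1$. Let $\tilde p$ be the
solution for this modified control, with $\tilde p(0)=p(0)$. Then
$g=p^\ast\tilde p$ satisfies
\[
 g'=-\beta'\cos^2\alpha\;(p^\ast e_1p)\,g,\qquad g(0)=1,
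\]
and the modified pulse reaches $\bar q$ if and only if $g(1)=1$.

Take $\bar q=\cos\varepsilon\,e_2+\sin\varepsilon\,e_3$ with
$\varepsilon$ small. Then $\bar\eta=0$, $\bar\alpha=\pi/2$,
$\bar\beta=\varepsilon$, $\bar\lambda=-\pi/4$ and
$\beta=\varepsilon+\pi s(1-s)\sin\varepsilon$. All the data depend
smoothly on $\varepsilon$. At $\varepsilon=0$ we have
\[
 \alpha=\tfrac\pi2\big(s-\tfrac12\big),\quad p=\exp(\alpha e_2),\quad
 \beta'=0,\quad \partial_\varepsilon\beta'=-4\alpha,\quad g=1 .
\]
Differentiating the equation for $g$ with respect to $\varepsilon$ gives
\[
 \partial_\varepsilon g(1)\big|_{\varepsilon=0}
 =\int_0^1 4\alpha\cos^2\alpha\,
   \big(\cos2\alpha\;e_1+\sin2\alpha\;e_3\big)\,ds .
\]
The $e_3$ component is positive, because $\alpha\sin2\alpha>0$ for
$0<|\alpha|\le\pi/4$. Hence the printed control misses its target for
all sufficiently small $\varepsilon\neq0$.

\end{document}
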